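# PROBE: Partition-Robust Optimization by Ellipsoids for Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Local learning methods such as SCOPE aim to train a model with very few synchronizations, however the data are partitioned. Existing guarantees of this kind need the local objectives to resemble one another. Without such similarity, the known round bounds grow as a power of the condition number or the dimension. In this paper, we show that linear models need no similarity when the pooled features are log-concave. The labels, the smooth convex losses and the partition may all be chosen by an adversary who sees the features. We propose a deterministic method, called partition-robust optimization by ellipsoids (PROBE), whose messages contain $O(d)$ numbers. If the number of instances per machine exceeds the effective dimension by a polylogarithmic factor, PROBE needs $\tilde O((1+\sqrt{\kappa/n})\log(1/\epsilon))$ rounds, where $\kappa$ is the condition number and $n$ is the total number of instances. This is polylogarithmic throughout the usual regime $\kappa\le n$. PROBE also trains a support vector machine to statistical accuracy in polylogarithmically many rounds.

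## 1 Introduction

Training a regularized linear model means solving

$$
\min_{w\in\mathbb R^d}\ P(w)=\frac1n\sum_{i=1}^n\phi_i(x_i^Tw)+\frac\lambda2\|w\|^2 ,
$$

where $x_i$ is a feature vector and the convex loss $\phi_i$ contains the label $y_i$. Logistic regression (LR) has $\phi_i(t)=\log(1+e^{-y_it})$, and the support vector machine (SVM) has $\phi_i(t)=\max\{0,1-y_it\}$. The instances are stored on $p$ machines. With $\Sigma$ denoting the second moment matrix of the features, we write

$$
q=\lceil n/p\rceil,\qquad \tau=\operatorname{tr}\Sigma,\qquad \kappa=\tau/\lambda,\qquad d_\lambda=\operatorname{tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big)\le\min\{d,\kappa\}.
$$

SCOPE (Zhao et al. 2017) has an attractive goal: $O(\log(1/\epsilon))$ synchronizations with no restriction on the partition. Its proof needs a proximal coefficient $c$ as large as the smoothness constant, so the resulting bound hides a factor $\kappa$. Its authors argue that $c$ can be dropped when the data are separated uniformly.

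Most fast guarantees likewise restrict the partition. They assume random allocation (Shamir, Srebro, and Zhang 2014; Lee et al. 2017; Hendrikx et al. 2020), a "good partition" (Zhao et al. 2018), or small differences between local objectives (Cen et al. 2020).

For arbitrary partitions, accelerated gradient descent takes $\tilde O(\sqrt\kappa)$ rounds. Arjevani and Shamir (2015) prove that this is optimal for a broad class of methods, even with unlimited local computation. One can also ship instances to a single machine and reuse them (Jin et al. 2025), but with messages of size $O(d)$ a power of $\kappa$ remains.

The hard example of Arjevani and Shamir combines a bad partition with very special features. We show that a bad partition alone does little harm, even when the labels are also adversarial. Table 1 summarizes the result.

**Table 1.** Communication rounds, up to logarithmic factors.

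| Method | Partition | Features | Rounds |
|---|---|---|---|
| SCOPE | arbitrary | bounded | $\kappa$ |
| Accelerated gradient | arbitrary | bounded | $\sqrt\kappa$ |
| Lee et al. (2017) | random, with extra samples | bounded | $1+\sqrt{\kappa/q}$ |
| PROBE | arbitrary | log-concave | $1+\sqrt{\kappa/q}$ |
| PROBE, if $q\ge d_\lambda\operatorname{polylog}n$ | arbitrary | log-concave | $1+\sqrt{\kappa/n}$ |

To our knowledge, the last row gives the first polylogarithmic round bound for general convex losses on arbitrary partitions with messages of size $O(d)$. The matrix $\Sigma$ is unknown and may be arbitrarily ill-conditioned. We assume no lower bound on the curvature of the losses, no Lipschitz Hessian, and no bound on the norm of the solution.

The result concerns rounds, in exact arithmetic. The hidden power of $\log n$ is large, and we report no experiments. For Gaussian least squares we prove the much smaller bound $O(\log p+\log(1/\epsilon))$.

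## 2 PROBE

### 2.1 Framework of PROBE

We use the framework of SCOPE, with one Master and $p$ Workers. In a *round*, the Master broadcasts $O(d)$ real numbers and each Worker replies with $O(d)$ real numbers.

#### Data Partition and Parameter Storage

- **Workers.** Worker$_k$ holds the index set $\mathcal D_k$. These sets form an arbitrary, possibly unbalanced, partition. We number the Workers so that $|\mathcal D_1|\ge q$, and put $A_k=|\mathcal D_k|^{-1}\sum_{i\in\mathcal D_k}x_ix_i^T$.
- **Master.** It stores the parameter and a short list of $d$-dimensional vectors.

#### Optimization Algorithm

Fix $c=0$ or $c\ge2\lambda$, and let $\nu=\lambda+c$. PROBE minimizes functions of the form

$$
\Phi(w)=P(w)+\tfrac c2\|w-w'\|^2 .
$$

If $c=0$, then $\Phi=P$. Otherwise the centers $w'$ are supplied by the accelerated proximal point method of Frostig et al. (2015).

Let $\Phi^*=\min\Phi$. Algorithm 1 reduces an error of at most $1$ to an error of at most $1/2$. An error bound $\theta$ is halved by running it on $\Phi(\sqrt\theta\,\cdot)/\theta$. We start from the valid bound $\theta=\|\nabla\Phi\|^2/(2\nu)$ at the initial point, and repeat.

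We write $\|v\|_H=(v^THv)^{1/2}$ and $M_h=hA_1+\nu I$. The parameters $N,B,R,J$ are specified in Appendix A.4.

**Algorithm 1: Task of Master**

Given $\bar w$ with $\Phi(\bar w)\le\Phi^*+1$, set $\ell=\Phi(\bar w)+1$, $h=1$, $o=\bar w$, $M=M_1$ and $\pi=0$. Let $U$ be a matrix with no columns. Repeat the following $J$ times.

1. Put $m=o+U\mathbf 1/(4N)$, $Q=M^{-1}+UU^T$ and $|v|=\|v\|_{Q^{-1}}$. Call the step *far* if $|\pi|>2R$. Set $w=m+R\pi/|\pi|$ in a far step, and $w=m+\pi$ otherwise.
2. Obtain $\Phi(w)$ and $z=\nabla\Phi(w)$ from the Workers, and then $M_h^{-1}z$ from Worker$_1$. Put $b=z^T(w-m)+\ell-\Phi(w)$ and $a=z/b$.
3. Perform the first of these operations that applies.
   - **Shrink.** If $a^TM^{-1}a>B^2$, add $aa^T$ to $M$, empty $U$, and set $\pi=0$.
   - **Stretch.** If the step is far and $\Phi(w)\le\ell$, append the column $w-o$ to $U$ and set $\pi=0$. If $U$ now has $N$ columns, begin a new *phase*: set $o\leftarrow\frac34\bar w+\frac14\big(o+U\mathbf 1/(4N)\big)$, halve $h$, set $M=M_h$, and empty $U$.
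   - **Cut.** Otherwise, replace $\pi$ by the minimizer of $|v|$ subject to $\pi^TQ^{-1}(v-\pi)\ge0$ and $a^Tv\le a^T(w-m)-\frac14$. Stop if these constraints are infeasible.

Return the queried point with the smallest value of $\Phi$.

**Algorithm 2: Task of Workers**

1. On receiving $w$, Worker$_k$ returns $\sum_{i\in\mathcal D_k}\phi_i(x_i^Tw)$ and its gradient.
2. On receiving $(h,z)$, Worker$_1$ returns $\arg\min_u\{\frac12u^TM_hu-z^Tu\}$.

PROBE differs from SCOPE in three ways.

- The local problem ignores the local losses, whose curvature may be unrelated to that of $P$. It uses only the local features and one scalar curvature level $h$.
- The Master repairs the local model instead of damping it. Shrink corrects directions in which the sublevel set is thinner than the model predicts, and Stretch corrects those in which it is longer.
- Finding many long directions certifies that $h$ is too large in *every* direction. This is what allows arbitrary losses.

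Several ingredients have precedents. Cut is Haugazeau's projection step (see Bauschke and Combettes 2011). Alternating a simple method with rescaling follows the rescaled perceptron (Dunagan and Vempala 2008). The determinant count resembles that of Cesa-Bianchi, Conconi, and Gentile (2005). Cohen et al. (2016) exploit a single exceptional Hessian direction to compute geometric medians. Balcan et al. (2012) use well-spread features in distributed learning of halfspaces, with a round bound polynomial in $d$ and $1/\epsilon$.

### 2.2 Communication Cost

A step takes two rounds, one pass over each Worker's data, and one ridge solve on Worker$_1$. The Master gets $M^{-1}a$ from the Woodbury formula, using the solves stored at earlier Shrink steps. It also maintains $g=Q^{-1}\pi$. After a Cut, the new $g$ is a linear combination of $g$ and $a$, and the new $\pi$ is the same combination of $\pi$ and $Qa$. Hence the Master never forms a $d\times d$ matrix, and no instance is moved.

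## 3 Convergence of PROBE

This section states the results, and the proofs are in the appendix. Throughout, $n\ge2$, $\epsilon\le1/2$ and $\Sigma\succ0$. Reaching *accuracy* $\epsilon$ means $P(w)-P^*\le\epsilon(P(w_0)-P^*)$.

**Assumption 1 (Smooth Convex Losses).** Each $\phi_i$ is convex, and $\phi_i'$ is $1$-Lipschitz.

**Assumption 2 (Spread Features).** There are $K\ge2$ and an integer $r\ge1$ such that, for both $T=\tau I$ and $T=d_\nu(\Sigma+\nu I)$:

- **(S1)** Every $v$ with $\|v\|_\Sigma\le1$ satisfies $\sum_{i:\,|x_i^Tv|>K}(x_i^Tv)^2\le K\,v^TTv$.
- **(S2)** Every $V\in\mathbb R^{d\times r}$ with $V^T\Sigma V\succeq I$ satisfies $\#\{i:\|V^Tx_i\|<1/K\}\le K\operatorname{tr}(V^TTV)$.

In words, few instances are very large in one direction, and few are very small in $r$ directions at once. The assumption involves neither the labels nor the partition.

**Lemma 1.** *Let the $x_i$ be independent and log-concave, with $\mathbb E x_ix_i^T=\Sigma$. For any fixed $\nu>0$, Assumption 2 holds with probability at least $1-6/n$, with $r=O(\log n)$ and $K=O(\log^8n)$.*

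The features need not be centered or identically distributed. The proof uses only two tail bounds, which are preserved by mixing. It therefore also covers arbitrary mixtures of log-concave laws whose second moments are all within a constant factor of $\Sigma$.

In Lemmas 2–4 and Theorem 1, we suppose that both assumptions hold and that

$$
\nu\ge\tau/n,\qquad q\ge4Kr\,d_\nu. \tag{1}
$$

For $0<h\le1$, define

$$
H_h=h\Sigma+\nu I,\qquad \alpha=\frac1{8K^2r},\qquad \rho=\frac1{10K^2r^2}.
$$

The first structural fact is that a partition can hide only a few directions from a Worker.

**Lemma 2.** *For every partition, $M_h\preceq2K^2H_h$, and fewer than $r$ eigenvalues of $H_h^{-1}M_h$ are below $\alpha$.*

The second is that an objective which is flat in $r$ directions is flat in all directions. Let

$$
D_w(v)=\Phi(w+v)+\Phi(w-v)-2\Phi(w).
$$

**Lemma 3.** *Fix $w$. Suppose that $h=1$, or that some $V\in\mathbb R^{d\times r}$ satisfies $V^TH_hV\succeq5I$ and $D_w(V\xi)\le4$ for all $\|\xi\|\le1$. Then $D_w(v)\le1$ whenever $\|v\|_{H_h}\le\rho$.*

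**Lemma 4.** *With $J=(Kr\log(2n))^{O(1)}$, Algorithm 1 returns a point with $\Phi\le\Phi^*+1/2$.*

Below, $\tilde O$ hides fixed powers of $K$, $r$, $\log n$ and $\log(2+c/\lambda)$.

**Theorem 1.** *For every partition, PROBE reaches accuracy $\epsilon$ in $\tilde O(\sqrt{1+c/\lambda}\,\log(1/\epsilon))$ rounds.*

Combining this with Lemma 1 gives the main result.

**Theorem 2.** *Let the features, $K$ and $r$ be as in Lemma 1. Each statement below holds with probability at least $1-6/n$ over the features, simultaneously for all partitions and all losses of the stated type.*

*(a) If $q\ge4Kr\,d_\lambda$, then under Assumption 1, PROBE reaches accuracy $\epsilon$ in*
$$
\tilde O\big((1+\sqrt{\kappa/n})\log(1/\epsilon)\big)
$$
*rounds. If also $\kappa\le n$, the bound is $(\log n)^{O(1)}\log(1/\epsilon)$, with $c=0$.*

*(b) For any $q$, under Assumption 1, $\tilde O((1+\sqrt{\kappa/q})\log(1/\epsilon))$ rounds suffice.*

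*(c) If $q\ge4Kr\,d$ and the losses are convex and $1$-Lipschitz, possibly nonsmooth, then $(\log n)^{O(1)}$ rounds suffice to obtain $P(w)-P^*\le\tau/(\lambda n)$.*

Part (c) covers SVM. Its error has the order of the standard excess risk bound for the exact regularized minimizer (Sridharan, Shalev-Shwartz, and Srebro 2008).

Part (a) goes below the $\tilde\Omega(\sqrt{\kappa/q})$ lower bound of Lee et al. (2017) for random partitions. There is no conflict, since that bound concerns worst-case data. Some condition on the features is needed, at least for the methods covered by Arjevani and Shamir (2015). Their hard problem is least squares with features of the form $e_j-e_{j+1}$, and duplicating its instances makes $q$ arbitrarily large without making it easier.

## 4 Impact of Parameter $c$

Condition (1) allows $c=0$ on every partition once $\kappa\le n$ and $q\ge4Kr\,d_\lambda$. It is natural to ask whether SCOPE itself has this property on such features. It does not.

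As in the discussion of $c$ by Zhao et al. (2017), suppose that SCOPE solves its local problems exactly. Let $n=pq$ with equal parts, and let $A=\frac1p\sum_kA_k$. For the squared loss, the iteration is

$$
w_{t+1}-w^*=\big(I-W(A+\lambda I)\big)(w_t-w^*),\qquad W=\frac1p\sum_{k=1}^p\big(A_k+(\lambda+c)I\big)^{-1}. \tag{2}
$$

**Proposition 1.** *Let $p=40$, $\lambda\le1/2000$, and let the $x_i$ be i.i.d. $\mathcal N(0,\operatorname{diag}(1,\lambda))$. With probability tending to one as $n\to\infty$, there is a partition with the following property. For every $c\ge0$, there is a starting point from which (2) either fails to converge or needs $\Omega(\kappa\log(1/\epsilon))$ iterations.*

One hidden direction forces $c$ to be large, and a large $c$ slows down the other direction. A method that corrects directions individually avoids this cost.

### Separating Gaussian Data Adversarially

For the squared loss the curvature is known, and conjugate gradients (CG) make these corrections automatically. The worst partition then costs only $O(\log p)$ additional rounds.

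**Theorem 3.** *Let the $x_i$ be i.i.d. $\mathcal N(0,\Sigma)$, let $n=pq$, and let $q\ge Cd_\lambda$ for a sufficiently large absolute constant $C$. With probability at least $1-2e^{-q/32}$, the following holds for the squared loss, all labels and all partitions into equal parts. CG preconditioned by $A_1+\lambda I$ reaches accuracy $\epsilon$ in $O(\log p+\log(1/\epsilon))$ rounds.*

The proof combines two known ideas. Large subsets of Gaussian data have covariances that are close in Frobenius norm, a familiar principle in robust statistics (Diakonikolas and Kane 2023). CG removes isolated eigenvalues cheaply (Axelsson and Lindskog 1986).

## 5 Conclusion

For log-concave features, communication-efficient learning of linear models does not require a good partition. In the usual regime of regularization and local sample size, polylogarithmically many rounds suffice for every partition and every choice of smooth convex losses. It remains open to reduce the power of the logarithm, and to decide whether the term $\sqrt{\kappa/n}$ is necessary.

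## Appendix

### A.1 Proof of Lemma 1

**Two tail bounds.** Put $r=\lceil2\log_2n\rceil+1$ and $K_0=C\log_2 n$, with $C$ a large absolute constant. Each $x=x_i$ satisfies

$$
\Pr\big(\|W^Tx\|>K_0\|\Sigma^{1/2}W\|_F\big)\le n^{-2}\quad\text{for every matrix }W, \tag{3}
$$

$$
\Pr\big(\|V^Tx\|\le1/K_0\big)\le n^{-2}\quad\text{whenever }V^T\Sigma V\succeq I_r. \tag{4}
$$

For (3), use Borell's lemma (1974): under a log-concave law, every seminorm $f$ satisfies $\Pr(f>t(\mathbb Ef^2)^{1/2})\le2e^{-t/C'}$ for an absolute constant $C'$.

For (4), project $V^Tx$ onto a subspace of dimension $k=r-1$ orthogonal to its mean. The projection is log-concave with covariance at least $I$, so its density is at most $2^{8k}k^{k/2}$ (Lovász and Vempala 2007, Theorem 5.14). A ball of radius $1/K_0$ has volume at most $(2\pi e/k)^{k/2}K_0^{-k}$. For large $C$, the product is at most $2^{-k}\le n^{-2}$.

**A uniform counting inequality.** We follow the margin argument of Langford and Shawe-Taylor (2002). Both choices of $T$ satisfy $\operatorname{tr}(\Sigma T^{-1})=1$. After replacing $x_i$ by $T^{-1/2}x_i$, we may assume that $T=I$ and $\operatorname{tr}\Sigma=1$. By (3), with probability at least $1-1/n$, all $\|x_i\|\le K_0$.

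Let $\Xi$ have $d$ rows, either $1$ or $r$ columns, and independent $\mathcal N(0,\sigma^2)$ entries, where $\sigma^{-2}=32rK_0^4$. Gaussian concentration and Markov's inequality give, respectively,

$$
\Pr_\Xi\big(\|\Sigma^{1/2}\Xi\|_F>\tfrac12\big)\le e^{-r/2}\le\tfrac1n,\qquad
\Pr_\Xi\big(\|\Xi^Tx_i\|>\tfrac1{4K_0}\big)\le\tfrac12. \tag{5}
$$

For a fixed indicator function $E(x,W)$, let $p_i(W)=\mathbb E\,E(x_i,W)$. Since $1+(e-1)t\le e^{2t}$ for $t\ge0$, independence gives

$$
\mathbb E\exp\sum_i\big(E(x_i,W)-2p_i(W)\big)\le1.
$$

Average over $W=\Xi$, apply Markov's inequality, and change measure from $\Xi$ to $W+\Xi$ by the Donsker–Varadhan inequality. With probability at least $1-1/n$, simultaneously for all $W$,

$$
\mathbb E_\Xi\sum_iE(x_i,W+\Xi)\le2\,\mathbb E_\Xi\sum_ip_i(W+\Xi)+\frac{\|W\|_F^2}{2\sigma^2}+\ln n. \tag{6}
$$

Put $K_1=\sigma^{-2}+8+2\ln n$.

**Condition (S2).** Take $E=\mathbf 1\{\|W^Tx\|\le1/(2K_0)\}$, and let $V^T\Sigma V\succeq I$. By (5), $(V+\Xi)^T\Sigma(V+\Xi)\succeq I/4$ except with probability $1/n$. So (4) bounds the first term on the right of (6) by $4$.

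By (5) again, each $i$ with $\|V^Tx_i\|\le1/(4K_0)$ contributes at least $1/2$ to the left of (6). Since $\|V\|_F\ge1$, there are at most $K_1\|V\|_F^2$ such indices.

**Condition (S1).** Take $E=\mathbf 1\{|W^Tx|>2K_0\}$ with one column, and let $\|v\|_\Sigma\le1$. By (3) and (5), the first term on the right of (6) is again at most $4$. By the symmetry of $\Xi$, each $i$ with $|x_i^Tv|>2K_0$ contributes at least $1/2$ to the left. No such index exists if $\|v\|\le1$, so their number is always at most $K_1\|v\|^2$.

Applying this to $2K_0v/t$ gives

$$
\#\{i:|x_i^Tv|>t\}\le4K_0^2K_1\|v\|^2/t^2\qquad(t\ge2K_0).
$$

Among the values $(x_i^Tv)^2$ exceeding $4K_0^2$, the $j$th largest is therefore at most $4K_0^2K_1\|v\|^2/j$. Summing over $j$ shows that both conditions hold with $K=4K_0^2K_1(1+\ln n)=O(\log^8n)$. The failure probability is at most $3/n$ for each $T$. ∎

### A.2 Proof of Lemma 2

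First let $h=1$, and use $T=d_\nu H_1$. By (S1) and (1),

$$
A_1\preceq K^2\Sigma+(Kd_\nu/q)H_1\preceq K^2\Sigma+H_1/4.
$$

Thus $M_1\preceq2K^2H_1$.

Suppose that $r$ eigenvalues of $H_1^{-1}M_1$ are below $\alpha$. Then some $V\in\mathbb R^{d\times r}$ has $V^TH_1V=2I$ and $V^TM_1V\preceq2\alpha I$. In particular $\nu V^TV\preceq2\alpha I$, so $V^T\Sigma V\succeq I$. By (S2), at most $2Krd_\nu\le q/2$ indices have $\|V^Tx_i\|<1/K$. At least half of $\mathcal D_1$ lies outside this set, and hence

$$
\frac1{2K^2}\le\operatorname{tr}(V^TA_1V)\le2r\alpha=\frac1{4K^2},
$$

a contradiction. So $v^TM_1v\ge\alpha v^TH_1v$ on a subspace of codimension less than $r$.

Finally, $M_h=hM_1+(1-h)\nu I$ and $H_h=hH_1+(1-h)\nu I$. Both inequalities therefore pass to every $h\le1$. ∎

### A.3 Proof of Lemma 3

Define $\psi_i(t)=\phi_i(x_i^Tw+t)+\phi_i(x_i^Tw-t)-2\phi_i(x_i^Tw)$. This function is even and convex, with $0\le\psi_i(t)\le t^2$. Moreover,

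$$
D_w(v)=\frac1n\sum_i\psi_i(x_i^Tv)+\nu\|v\|^2.
$$

We use $T=\tau I\preceq n\nu I$ throughout. By (S1),

$$
\frac1n\sum_ix_ix_i^T+\nu I\preceq K^2\Sigma+(K+1)\nu I\preceq K^2H_1. \tag{7}
$$

This proves the case $h=1$.

In the other case, the bound $D_w(V\xi)\le4$ gives $\nu V^TV\preceq4I$, and so $hV^T\Sigma V\succeq I$. Apply (S2) to $\sqrt h\,V$. For all but at most $4Krhn$ indices $i$, some column $v_j$ of $V$ satisfies

$$
|x_i^Tv_j|\ge s:=\frac1{K\sqrt{rh}}.
$$

For those indices, $\psi_i(s)\le\sum_j\psi_i(x_i^Tv_j)$. For the exceptional ones, $\psi_i(s)\le s^2$. Hence

$$
\frac1n\sum_i\psi_i(s)\le4r+4Krhs^2\le6r.
$$

Now let $\|v\|_{H_h}\le\rho$, and put $\eta=K^2\sqrt r\rho\le1/(10r)$, so that $K\rho/\sqrt h=\eta s$. We split the indices into two groups.

- If $|x_i^Tv|\le\eta s$, convexity gives $\psi_i(x_i^Tv)\le\eta\psi_i(s)$. These indices contribute at most $6r\eta\le0.6$ to $D_w(v)$.
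- By (S1) applied to $\sqrt h\,v/\rho$, the other indices contribute at most $K\nu\|v\|^2\le K\rho^2$.

Therefore $D_w(v)\le0.6+(K+1)\rho^2\le1$. ∎

### A.4 Proof of Lemma 4

Set

$$
N=\lceil r\log_2(1+n)\rceil,\qquad \Lambda=64N/\rho^2,\qquad \Gamma=2K^2+\Lambda,
$$

$$
B^2=2(1+\Lambda/\alpha),\qquad R^2=8(1+80N^2\Gamma),\qquad G^2=B^2+16N^3,
$$

$$
J_0=1+128R^2G^2\ln\big(256G^2\Gamma(1+n)\big),\qquad J=1+\big\lceil(\log_2n+2)(N^2+1)(J_0+1)\big\rceil.
$$

Suppose that every query has $\Phi(w)>\Phi^*+1/2$. We will show that no Cut is infeasible and that fewer than $J$ steps can occur, which is a contradiction.

Let $w^*$ minimize $\Phi$, let $\mathcal C=\{\Phi\le\ell\}$, and write $H=H_h$. We have $\ell\le\Phi^*+2$ and $H\preceq(1+hn)\nu I$. Strong convexity thus gives

$$
\|v-v'\|_H^2\le16(1+hn)\qquad(v,v'\in\mathcal C). \tag{8}
$$

**Step 1: the invariant.** We claim that in every phase,

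$$
o+v\in\mathcal C\quad\text{whenever }\|v\|_H\le\rho/6. \tag{9}
$$

We use the following observation. If $m\in\mathcal C$ and $D_m(v)\le1$, then $\Phi(m+v)\le1+2\ell-\Phi^*\le\ell+3$. Since $\Phi(\bar w)=\ell-1$, convexity gives

$$
\tfrac34\bar w+\tfrac14(m+v)\in\mathcal C. \tag{10}
$$

Taking $m=\bar w$ and using Lemma 3 with $h=1$ proves (9) for the first phase. Step 3 will carry it to the next phase.

Assume (9) for the current phase. The matrix $U$ has at most $N$ columns $u_j$, and each $o+u_j$ lies in $\mathcal C$. The center $m=o+U\mathbf 1/(4N)$ is a convex combination of these points and $o$, with weight at least $3/4$ on $o$. Hence

$$
m+v\in\mathcal C\ \text{ if }\|v\|_H\le\rho/8,\qquad m+\frac{U\xi}{4N}\in\mathcal C\ \text{ if }\|\xi\|_\infty\le1. \tag{11}
$$

In particular, $m$ is interior to $\mathcal C$, so $b\ge\ell-\Phi(m)>0$ and $a$ is well defined. For $v\in\mathcal C$, the inequality $\ell\ge\Phi(w)+z^T(v-w)$ says that $a^T(v-m)\le1$. With (11), this yields

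$$
\|a\|_{H^{-1}}\le8/\rho,\qquad |a^Tu_j|\le4N. \tag{12}
$$

**Step 2: a phase has fewer than $N$ Shrink steps.** Otherwise, collect the first $N$ vectors $a$ used by these steps as the columns of $Z$. Each Shrink multiplies $\det M$ by more than $B^2$, so

$$
\det(I+Z^TM_h^{-1}Z)>B^{2N}.
$$

By (12), $Z^TH^{-1}Z\preceq\Lambda I$. Since $M_h\succeq H/(1+n)$, every eigenvalue of $Z^TM_h^{-1}Z$ is at most $(1+n)\Lambda$. By Lemma 2, fewer than $r$ of them exceed $\Lambda/\alpha$. The determinant is therefore at most $(1+n)^r(1+\Lambda/\alpha)^N\le B^{2N}$, a contradiction.

Lemma 2 and (12) now show that, throughout the phase,

$$
Q^{-1}\preceq M\preceq\Gamma H. \tag{13}
$$

**Step 3: a change of phase preserves the invariant.** Each existing column has $|u_j|\le1$, so $|m-o|\le1/4$. At a Stretch, $|w-m|=R$, and the new column has norm at least $R/2$. Thus $\det Q$ grows by a factor greater than $R^2/4$. When $U$ reaches $N$ columns, $M$ has not changed since $U$ was last empty. Hence

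$$
\det(I+U^TMU)>2^N(1+80N^2\Gamma)^N.
$$

By (8), all eigenvalues of $U^THU$ are at most $16N(1+n)$. If fewer than $r$ of them were at least $80N^2$, then (13) would bound this determinant by $(1+n)^r(1+80N^2\Gamma)^N$. That is impossible, since $(1+n)^r\le2^N$.

Let the columns of $E$ be orthonormal eigenvectors for the $r$ largest eigenvalues, and put $V=UE/(4N)$. Then $V^THV\succeq5I$. Let $m$ be the center computed from all $N$ columns. By (11), $m\pm V\xi\in\mathcal C$ for $\|\xi\|\le1$, and so $D_m(V\xi)\le2(\ell-\Phi^*)\le4$.

Lemma 3 and (10) show that $\mathcal C$ contains the $H_h$-ball of radius $\rho/4$ around the new $o$. Since $H_h\preceq2H_{h/2}$ and $4\sqrt2<6$, (9) holds in the next phase.

**Step 4: there are at most $\log_2n+2$ phases.** At a Stretch, both $w$ and $m$ lie in $\mathcal C$. By (8) and (13), $R^2\le16\Gamma(1+hn)$. Since $R^2>32\Gamma$, no Stretch occurs once $h\le1/n$.

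**Step 5: there are at most $J_0$ consecutive Cuts.** During such a run, $m$ and $Q$ are fixed and $\pi$ starts at $0$. Put $\pi^*=\frac34(w^*-m)$. By convexity,

$$
\begin{aligned}
z^T(w-m-\pi^*)&=\tfrac14z^T(w-m)+\tfrac34z^T(w-w^*)\\
&\ge\tfrac14\big(b-\ell+\Phi(w)\big)+\tfrac34\big(\Phi(w)-\Phi^*\big)\ \ge\ b/4.
\end{aligned}
$$

The last inequality uses $\ell\le\Phi^*+2$ and $\Phi(w)>\Phi^*+1/2$. So $\pi^*$ satisfies the second constraint of every Cut. It satisfies the first constraint initially, and the optimality condition of each projection preserves this. Hence every Cut is feasible, and by (8) and (13),

$$
|\pi|^2\le|\pi^*|^2\le16\Gamma(1+n). \tag{14}
$$

The current $\pi$ violates the second constraint by $\delta=a^T\pi-a^T(w-m)+1/4$. If the step is not far, then $\delta=1/4$. In a far Cut, $\Phi(w)>\ell$, so $a^T(w-m)>1$ and $\delta\ge|\pi|/R-1$. In both cases,

$$
\delta\ge\max\{1/4,\ |\pi|/(8R)\}.
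$$

Since Shrink did not apply, (12) gives $\|a\|_Q\le G$. The new vector $\pi'$ thus has $|\pi'-\pi|\ge\delta/G$, and the first constraint gives

$$
|\pi'|^2\ge|\pi|^2+\delta^2/G^2.
$$

After the first Cut, $|\pi|^2\ge1/(16G^2)$. Each further Cut multiplies $|\pi|^2$ by at least $1+1/(64R^2G^2)$. By (14), the run has at most $J_0$ steps.

Finally, Step 2 implies that a phase has at most $N^2$ steps other than Cuts. Steps 4 and 5 then bound the total number of steps by $J-1$. ∎

### A.5 Proof of Theorem 1

The function $\Phi(\sqrt\theta\,\cdot)/\theta$ has the same form as $\Phi$, with the same features and the same $\nu$. Its losses $\phi_i(\sqrt\theta\,\cdot)/\theta$ satisfy Assumption 1. By Lemma 4, every call to Algorithm 1 therefore halves the error bound, in $O(J)$ rounds.

By (7), $\Phi$ is $K^2(1+n)\nu$-smooth. So the initial bound $\|\nabla\Phi\|^2/(2\nu)$ is at most $K^2(1+n)$ times the true initial error. It follows that $O(J\log(Kn/\epsilon))$ rounds multiply the error of $\Phi$ by at most $\epsilon$. This proves the case $c=0$.

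For $c\ge2\lambda$, we use Theorem 1.1 of Frostig et al. (2015). Suppose that $P$ is $\lambda$-strongly convex, and that a routine started at any $w'$ divides the error of $P+\frac c2\|\cdot-w'\|^2$ by $4(1+2c/\lambda)^{3/2}$. Their theorem states that $O(\sqrt{c/\lambda}\log(1/\epsilon))$ calls to this routine reach accuracy $\epsilon$ for $P$. The rest of their method forms linear combinations of vectors, which the Master does alone. The previous paragraph supplies the routine. ∎

### A.6 Proof of Theorem 2

In each part, $\nu$ is chosen independently of the sample, so Lemma 1 applies. Theorem 1 is deterministic on the resulting event.

(a) Take $c=0$ if $\lambda\ge\tau/n$, and $c=2\tau/n$ otherwise. Since $d_\nu\le d_\lambda$, condition (1) holds.

(b) Take $c=\max\{2\lambda,4Kr\tau/q\}$. Since $d_\nu\le\tau/\nu$ and $q\le n$, condition (1) holds.

(c) Put $\delta=\tau/(\lambda n)$, and replace each loss by its Moreau envelope

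$$
\phi_i^\delta(t)=\min_s\Big\{\phi_i(s)+\frac{(s-t)^2}{2\delta}\Big\}.
$$

It is convex, $1$-Lipschitz and $1/\delta$-smooth, and $0\le\phi_i-\phi_i^\delta\le\delta/2$. Let $P^\delta$ be the resulting objective. Then $\delta P^\delta$ satisfies Assumption 1 and has regularization coefficient $\tau/n$. So (1) holds for it with $c=0$.

By (7), $\|\nabla P^\delta(0)\|^2\le\|\frac1n\sum_ix_ix_i^T\|\le2K^2\tau$. The error of $P^\delta$ at $0$ is therefore at most $K^2\tau/\lambda=K^2n\delta$. Theorem 1 with $\epsilon=1/(2K^2n)$ gives error at most $\delta/2$ for $P^\delta$, and hence at most $\delta$ for $P$. ∎

### A.7 Proof of Proposition 1

Give Worker$_1$ the $q$ instances whose first coordinates are smallest in absolute value. A standard Gaussian lies in $[-2/p,2/p]$ with probability greater than $1/p$. Thus, with probability tending to one,

$$
(A_1)_{11}\le4/p^2,\qquad A_{11}\ge1/2,\qquad A_{22}\le2\lambda.
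$$

The eigenvalues of $W(A+\lambda I)$ are real and positive. Since $W\succeq\frac1p(A_1+(\lambda+c)I)^{-1}$ and $\lambda\le p^{-2}$, the largest is at least $1/\big(2p(5p^{-2}+c)\big)$. If $c\le1/320$, this is at least $2$, and (2) does not converge along the corresponding eigenvector.

If $c>1/320$, then $W\preceq320I$, so the smallest eigenvalue is at most $960\lambda$. Along its eigenvector, each iteration multiplies $w_t-w^*$ by at least $1-960\lambda$. Since $\kappa=1+1/\lambda$, the claim follows. ∎

### A.8 Proof of Theorem 3

Let $H=\Sigma+\lambda I$. Write the feature matrix of a fixed set $S$ of $s\ge q$ instances as $\Xi\Sigma^{1/2}$, with $\Xi$ standard Gaussian, and let $A_S$ be its empirical second moment matrix. Let $\sigma_j$ be the singular values of

$$
\begin{pmatrix}s^{-1/2}\,\Xi\Sigma^{1/2}\\ \sqrt\lambda\,I\end{pmatrix}H^{-1/2}.
$$

Their squares are the eigenvalues of $H^{-1}(A_S+\lambda I)$. Define

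$$
f(\Xi)=\Big(\sum_j\operatorname{dist}\big(\sigma_j,[\tfrac34,\tfrac54]\big)^2\Big)^{1/2}.
$$

By Mirsky's inequality for singular values, $f$ is $s^{-1/2}$-Lipschitz in the Frobenius norm.

For a Gaussian covariance with norm at most $1$ and trace $d_\lambda$, the sample covariance has expected operator norm error $O(\sqrt{d_\lambda/s}+d_\lambda/s)$ (Koltchinskii and Lounici 2017). Apply this to $H^{-1/2}\Sigma H^{-1/2}$. For large $C$, we get $f=0$ with probability at least $1/2$. Gaussian concentration about the median then gives $\Pr(f>t)\le e^{-st^2/2}$.

There are at most $(ep)^q$ sets of size $q$. With probability at least $1-e^{-q}$, all of them have $f^2\le F:=2\ln(ep)+2$. With probability at least $1-e^{-n/32}$, the whole sample has $f\le1/4$, and so $H/4\preceq A+\lambda I\preceq9H/4$.

Assume both events and take $S=\mathcal D_1$. By the Courant–Fischer theorem, the eigenvalues $\mu_j$ of $(A_1+\lambda I)^{-1}(A+\lambda I)$ can be ordered so that

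$$
\frac1{4\sigma_j^2}\le\mu_j\le\frac9{4\sigma_j^2}.
$$

If $\mu_j\notin[1/16,9]$, then $\sigma_j\notin[1/2,2]$. This happens for at most $16F$ indices. Also $\sum_{\sigma_j>2}\sigma_j^2\le8F$. Consider the polynomial

$$
g(x)=(1-x/9)^k\prod_{\mu_j\notin[1/16,9]}(1-x/\mu_j).
$$

It has $g(0)=1$ and vanishes at the exceptional eigenvalues. On $[1/16,9]$, a factor with $\mu_j>9$ has modulus at most $1$. A factor with $\mu_j<1/16$ has $\sigma_j>2$ and modulus at most $36\sigma_j^2\le e^{2\sigma_j^2}$. Therefore $|g|\le e^{16F-k/144}$ on the whole spectrum.

CG minimizes the energy norm of the error over all polynomials of a given degree that equal $1$ at $0$. It thus reaches accuracy $\epsilon$ in $O(F+\log(1/\epsilon))$ iterations, each of which takes two rounds. ∎
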